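# Predictive State Distributions via Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample-complexity guarantee of Maystre et al. [2022] for prediction with infinite mixtures of Markov chains. By attaching a random sign to each state, we reduce it to a statement about independent real numbers in $[-1,1]$. The resulting proof takes a few lines from first principles and needs no matrix inequality, martingale or union bound. It also strengthens the guarantee: the sample size $\frac{11}{\varepsilon^2}\log\frac{N+1}{\delta}$ can be replaced by $\frac{2}{\varepsilon^2}\log\frac{2}{\delta}$, whatever the number of states $N$.

## 1 INTRODUCTION

A basic use of a multistate model is to forecast where a process will be at a later time, for example whether a patient will be in remission five years after treatment. For a single Markov chain, this takes only a few matrix-vector products. In the mixture models of Maystre et al. [2022], the transition matrix is itself random, and the forecast is an integral over all its possible values.

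Maystre et al. estimate this integral by drawing $L$ matrices and averaging the corresponding forecasts. Their main theoretical result, Proposition 2 of their paper, says that $L$ need only grow logarithmically with the number of states. This is the result we prove here. (Their other proposition gives an exact algorithm for a special class of transition graphs, and we do not revisit it.)

The difficulty lies in the dependence on $N$. Each coordinate of the estimate is an average of bounded numbers and is easy to control. But asking Hoeffding's inequality for accuracy $\varepsilon/\sqrt N$ in every coordinate costs an extra factor of $N$ in the sample size. The usual remedy is a concentration inequality for matrices, for vector-valued martingales, or for nonlinear functions of independent variables.

### 1.1 OUR CONTRIBUTION

We show that none of these tools is needed. If $\boldsymbol\sigma$ is a vector of independent uniform signs, Jensen's inequality gives

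$$e^{\|\boldsymbol v\|}\le 2\,\mathbf E_{\boldsymbol\sigma}\,e^{\langle\boldsymbol\sigma,\boldsymbol v\rangle}\qquad\text{for all }\boldsymbol v\in\mathbf R^N. \tag{1}$$

This lets us replace the norm of the error by a signed sum of its coordinates. A signed sum of the coordinates of a probability vector lies in $[-1,1]$, so the problem that remains is scalar and does not involve $N$. We recall the model (Section 3), state the guarantees (Section 4) and prove everything we use (Appendix A).

**A Note on the Norm.** The main text of Maystre et al. leaves $\|\cdot\|$ unspecified. We take it to be the Euclidean norm, which also covers every $\ell_p$ norm with $p\ge2$. The $\ell_1$ norm cannot be intended. For a one-step forecast under a symmetric Dirichlet distribution whose parameter tends to zero, the estimate concentrates on at most $L$ states while the target is uniform, so the limiting $\ell_1$ error is at least $2(1-L/N)$.

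## 2 RELATED WORK

Several known arguments imply the guarantee. We review what each requires, and then credit the ideas that we borrow.

**Matrix Concentration.** The matrix Bernstein inequality [Tropp, 2015], applied to centered $N\times1$ matrices of norm at most $2$, bounds the failure probability by $(N+1)\exp[-L\varepsilon^2/(8+4\varepsilon/3)]$. For $\varepsilon\le2$, this accounts for both the factor $N+1$ and the constant $11$. We infer that it is the route taken in the supplement of Maystre et al., which we have not consulted. Tropp's proof relies on Hermitian dilations and Lieb's concavity theorem. Ours involves no matrix analysis.

**Bounded Differences.** The standard argument in distribution learning bounds the expected error through its second moment and then invokes the inequality of McDiarmid [1989]; see Waggoner [2015] and Canonne [2020]. Here it gives $\exp[-(\varepsilon\sqrt L-1)^2]$ when $\varepsilon\sqrt L\ge1$, which is sharper than our bound far in the tail. Written out in full, it constructs a Doob martingale, bounds the conditional range of each increment, applies Hoeffding's lemma conditionally, and combines the result with the bound on the mean. We apply Hoeffding's lemma directly to independent variables and need no separate bound on the mean.

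**Vector-Valued Martingales.** Theorem 3.5 of Pinelis [1994], with increments bounded by $\sqrt2$, gives $2e^{-L\varepsilon^2/4}$. Its proof controls the hyperbolic cosine of the norm one increment at a time. Luo [2019] gives a simplified proof for Hilbert spaces through a differential inequality. Juškevičius and Šileikis [2026] instead construct an affine majorant on a disk and proceed by induction. We owe the use of $\cosh$ to this line of work, but we never have to analyze how an increment changes the norm. These results are more general than ours, since our shortcut relies on the samples being bounded in $\ell_1$.

**Random Linear Forms.** The moment comparison behind (1) is the easy direction of Khintchine's inequality. Using random linear forms to pass from scalar to Euclidean estimates is classical [Marcinkiewicz and Zygmund, 1939], and Hsu et al. [2012] use a Gaussian form to derive tail bounds for quadratic forms. For empirical distributions, Weissman et al. [2003] control the $\ell_1$ error by a union bound over subsets of states, or equivalently over sign vectors. Our proof averages over the same vectors instead. Its ingredients are therefore all known, as is the fact that a dimension-free bound holds. What we contribute is their combination into a shorter proof, which we have not seen elsewhere.

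## 3 STATISTICAL MODEL

We fix notation in Section 3.1 and describe the mixture model in Section 3.2.

### 3.1 PRELIMINARIES

A *probability vector* is a row vector in $\mathbf R^N$, $N\ge1$, whose entries are nonnegative and sum to one. We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\log$ for the natural logarithm.

Besides the inequalities of Jensen and Markov, we use one scalar fact, the lemma of Hoeffding [1963]: if $y$ is a random variable with values in $[-1,1]$, then

$$\mathbf E\,e^{t(y-\mathbf Ey)}\le e^{t^2/2}\qquad\text{for all }t\in\mathbf R. \tag{2}$$

Its standard proof is included in Appendix A.

### 3.2 DISCRETE-TIME MODEL

A trajectory is generated by drawing an $N\times N$ stochastic matrix $\boldsymbol\Theta$ once, and then running the associated Markov chain from an initial distribution $\boldsymbol\pi_0$. In the model of Maystre et al., the rows of $\boldsymbol\Theta$ are independent generalized Dirichlet vectors, with parameters collected in two matrices $\boldsymbol A,\boldsymbol B$. Our argument applies to any mixing distribution, and hence to any graph of admissible transitions.

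## 4 PREDICTIVE STATE DISTRIBUTION

Given $\boldsymbol\Theta$, the state after $T$ steps has distribution $\boldsymbol\pi_0\boldsymbol\Theta^T$, where the superscript denotes a matrix power. Its marginal distribution is therefore

$$\boldsymbol\pi_T^\star=\mathbf E[\boldsymbol\pi_0\boldsymbol\Theta^T].$$

Algorithm 1 replaces this expectation by a sample mean.

> **Algorithm 1** Monte Carlo forecast [Maystre et al., 2022].
>
> 1. Draw $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_L$ independently from the mixing distribution.
> 2. Compute $\boldsymbol x_\ell=\boldsymbol\pi_0\boldsymbol\Theta_\ell^T$ for $\ell=1,\dots,L$.
> 3. Return $\hat{\boldsymbol\pi}_T=\frac1L\sum_\ell\boldsymbol x_\ell$.

The $\boldsymbol x_\ell$ are independent probability vectors with mean $\boldsymbol\pi_T^\star$. This alone is enough to control the error.

**Proposition 1.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_L$ be independent random probability vectors with common mean $\boldsymbol p$. For every $\varepsilon>0$,*

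$$\mathbf P\Big[\Big\|\frac1L\sum_{\ell=1}^L\boldsymbol x_\ell-\boldsymbol p\Big\|\ge\varepsilon\Big]\le2e^{-L\varepsilon^2/2}.$$

Thus Algorithm 1 fails with probability less than $\delta$ as soon as $L>\frac2{\varepsilon^2}\log\frac2\delta$. The original guarantee follows over its whole range of parameters.

**Proposition 2** (Maystre et al., 2022). *Fix any $\boldsymbol A,\boldsymbol B$, $T$ and $\boldsymbol\pi_0$, and let $\varepsilon,\delta>0$. If Algorithm 1 is run with $L>\frac{11}{\varepsilon^2}\log\frac{N+1}\delta$ samples, then*

$$\mathbf P\big[\|\hat{\boldsymbol\pi}_T-\boldsymbol\pi_T^\star\|<\varepsilon\big]>1-\delta.$$

Both propositions are proved in Appendix A.

**Continuous-Time Model.** Here the algorithm draws independent generator matrices $\boldsymbol\Lambda_\ell$ and sets $\boldsymbol x_\ell=\boldsymbol\pi_0e^{T\boldsymbol\Lambda_\ell}$. These are again independent probability vectors whose mean is the predictive distribution, so the same guarantees hold.

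## 5 CONCLUSION

Averaging over random signs turns the analysis of Algorithm 1 into the usual Chernoff argument for bounded real variables. Passing from one dimension to $N$ takes a single application of Jensen's inequality, and the resulting bound is the same as Hoeffding's two-sided bound for an average of numbers in $[-1,1]$.

## A PROOFS

**Proof of (1).** Let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^N$ and let $w=\langle\boldsymbol\sigma,\boldsymbol v\rangle$. The odd moments of $w$ vanish by symmetry, and $\mathbf Ew^2=\|\boldsymbol v\|^2$ because $\mathbf E[\sigma_i\sigma_j]=0$ for $i\ne j$. By Jensen's inequality, $\mathbf Ew^{2k}\ge(\mathbf Ew^2)^k$. Hence

$$\mathbf Ee^w=\sum_{k\ge0}\frac{\mathbf Ew^{2k}}{(2k)!}\ge\sum_{k\ge0}\frac{\|\boldsymbol v\|^{2k}}{(2k)!}=\cosh\|\boldsymbol v\|\ge\tfrac12e^{\|\boldsymbol v\|}.\qquad\square$$

**Proof of (2).** Let $\psi(t)=\log\mathbf Ee^{ty}$. Since $|y|\le1$, we may differentiate under the expectation to get $\psi(0)=0$, $\psi'(0)=\mathbf Ey$ and

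$$\psi''(t)=\frac{\mathbf E[y^2e^{ty}]}{\mathbf E[e^{ty}]}-\psi'(t)^2\le1.$$

Taylor's theorem gives $\psi(t)\le t\,\mathbf Ey+t^2/2$. $\square$

**Proof of Proposition 1.** Let $\boldsymbol s=\sum_\ell(\boldsymbol x_\ell-\boldsymbol p)$. For each fixed sign vector $\boldsymbol\sigma$, the variables $\langle\boldsymbol\sigma,\boldsymbol x_\ell\rangle$ are independent, lie in $[-1,1]$ and have mean $\langle\boldsymbol\sigma,\boldsymbol p\rangle$. So (2) gives $\mathbf E_{\boldsymbol x}\,e^{\varepsilon\langle\boldsymbol\sigma,\boldsymbol s\rangle}\le e^{L\varepsilon^2/2}$. By Markov's inequality, and then (1) with $\boldsymbol v=\varepsilon\boldsymbol s$,

$$\mathbf P[\|\boldsymbol s\|\ge L\varepsilon]\le e^{-L\varepsilon^2}\,\mathbf E_{\boldsymbol x}\,e^{\varepsilon\|\boldsymbol s\|}\le2e^{-L\varepsilon^2}\,\mathbf E_{\boldsymbol\sigma}\mathbf E_{\boldsymbol x}\,e^{\varepsilon\langle\boldsymbol\sigma,\boldsymbol s\rangle}\le2e^{-L\varepsilon^2/2}.$$

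The two expectations commute because $\mathbf E_{\boldsymbol\sigma}$ is a finite average. $\square$

**Proof of Proposition 2.** Apply Proposition 1 to the vectors $\boldsymbol x_\ell$ of Algorithm 1, with $\boldsymbol p=\boldsymbol\pi_T^\star$. Then

$$\mathbf P\big[\|\hat{\boldsymbol\pi}_T-\boldsymbol\pi_T^\star\|\ge\varepsilon\big]\le2e^{-L\varepsilon^2/2}\le(N+1)e^{-L\varepsilon^2/11}<\delta,$$

where the last inequality is the hypothesis on $L$. $\square$
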